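# Rotating the Smoothing Matrix Can Drive Gradient Descent Uphill: Sharp Limits for Anisotropic Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic Gaussian smoothing (AGS) replaces the gradient of an objective by the gradient of a Gaussian average whose covariance may change at every step. The guarantees of Starnes, Zhang, Reshniak and Webster pay for each change, and their stationarity theorem assumes that the total payment is finite. We determine what remains when the smoothing is only assumed to be small.

Consider 1-smooth objectives, step sizes at most 1, smoothing matrices of norm at most $\sigma$, and iterates in the unit ball. The largest possible increase of the objective under AGS gradient descent has order $1/\log^2(1/\sigma)$ in dimension two, and order $1$ in each fixed dimension $d\ge3$. The planar result rests on a sharp quantitative Sard theorem at the critical smoothness.

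For $d\ge3$ we also construct a coercive 1-smooth objective on which the gradient does not tend to zero from an open set of starting points. The eigenvalues of the smoothing matrix decrease like $t^{-1/2}$, its eigenvectors rotate at constant speed, and its condition number is any prescribed number above 1. Without the rotation, the gradient tends to zero. For bounded runs, the dimension and the decay exponent are optimal, and the summability assumption cannot be replaced by any non-summable bound. With small steps and slower schedules, the example extends to AGS-SGD, and to AGS-Adam when the gradients are small relative to its stabilizing constant.

## 1 Introduction

Gradient descent (GD) with step size at most $1/L$ never increases an $L$-smooth objective. Smoothing methods give up this property so that they can leave poor basins. One expects it to return as the smoothing is removed. We show that for anisotropic smoothing this depends on the dimension.

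We consider the problem $\min_{x\in\mathbb R^d}f(x)$. In the normalization of Starnes, Zhang, Reshniak and Webster [14], the smoothing of $f$ by a symmetric matrix $\Sigma$ is
$$f_\Sigma(x)=\mathbb E f(x+\Sigma u),\qquad u\sim N(0,\tfrac12I).$$
Given invertible smoothing matrices $\Sigma_t$ and step sizes $\eta_t>0$, their method AGS-GD is
$$x_t=x_{t-1}-\eta_t\nabla f_{\Sigma_t}(x_{t-1}).\tag{1}$$
Its stochastic variants are AGS-SGD and AGS-Adam. All smoothed gradients in this paper are exact.

The distinguishing feature of [14] is that the eigenvectors of $\Sigma_t$ may move. Each convergence theorem there involves a switching cost $B(\Sigma_t,\Sigma_{t+1})\ge\sup|f_{\Sigma_t}-f_{\Sigma_{t+1}}|$. In particular, Theorem 5.1 of [14] obtains $\nabla f(x_t)\to0$ under both $\|\Sigma_t\|\to0$ and $\sum_tB(\Sigma_t,\Sigma_{t+1})<\infty$. For decreasing isotropic smoothing the second assumption is automatic. We ask whether it is needed when the eigenvalues decrease and the eigenvectors turn.

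Our examples use scalar multiples of one family of matrices. For $d\ge2$ and a condition number $\kappa>1$, let
$$D(\varphi)=I+(\kappa-1)v_\varphi v_\varphi^{\top},\qquad v_\varphi=(\cos\tfrac\varphi2,\sin\tfrac\varphi2,0,\dots,0).$$
The mechanism is that of an Archimedes screw. On $\mathbb R^3$, the function
$$2(x_1^2+x_2^2)-\operatorname{Re}\big(e^{ix_3}(x_1-ix_2)^2\big)$$
is a twisted valley whose floor, the $x_3$-axis, is level. Isotropic smoothing keeps the floor level. Smoothing by $\sigma D(\varphi)$ turns it into a constant minus a positive multiple of $\cos(x_3-\varphi)$. As $\varphi$ increases, the wells travel along the axis and can carry an iterate up a slope of order $\sigma$. The height gained depends on how long a ramp of this slope an $L$-smooth function can contain in a bounded region.

We obtain three results.

1. For runs in the unit ball on 1-smooth objectives, the worst-case gain in height has order $1/\log^2(1/\sigma)$ when $d=2$ and order $1$ when $d\ge3$ (Theorem 3.1).
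2. Vanishing smoothing forces $\nabla f(x_t)\to0$ along all bounded runs on $L$-smooth objectives of Hölder order $r\ge2$ if and only if $r\ge d$ (Theorems 3.2 and 3.3). Here $\eta_t\le1/L$ and $\sum\eta_t=\infty$. The new direction is "only if".
3. The same threshold holds for AGS-SGD and AGS-Adam under the assumptions of Theorems 4.1 and 5.1.

We close with notation. Norms are Euclidean or operator norms, $|E|$ is Lebesgue measure, and $\mathbf 1=(1,\dots,1)$. For $r\ge2$ and $k=\lceil r\rceil-1$, we write $f\in\mathrm{Lip}(r)$ if $f\in C^k$ and $\nabla^kf$ is $(r-k)$-Hölder. Thus $\mathrm{Lip}(2)$ consists of the functions that are $L$-smooth for some $L$. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $d,r,\kappa$.

### 1.1 Related Works

Gaussian smoothing is analyzed with a fixed parameter in [10] and with varying isotropic parameters in [9, 13]. Varying anisotropic smoothing appears in [11, 14].

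The update (1) is a gradient method with a vanishing bias. Convergence under summable errors is classical [4]. For errors that merely vanish, Benaïm [3] obtains convergence to the critical set when the critical values have empty interior. Whitney [17] constructed functions that are not constant on an arc of critical points. It is known that such functions can give gradient flows non-critical chain-recurrent points (see [8, 3]).

That obstruction permits arbitrary small errors. In (1) the error is determined by $f$ itself, and in our examples the only control is the speed along a fixed spiral of matrices. Our task is to build an objective that produces the required errors at every scale.

Quantitative bounds for biased gradient methods are due to Tadić and Doucet [16]. They use Yomdin's theorem [18], which bounds the measure of the $\sigma$-critical values by $O(\sigma^{(r-d)/(r-1)})$. This gives no decay when $r=d$, where Bates [2] proved a qualitative Sard theorem. Lemma 2.3 gives the exact rate for $r=d=2$. We know of no earlier statement of this rate.

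Our chains of cubes follow the constructions of Whitney [17] and of Besicovitch and Schoenberg [6], with Peano's ordering. Transport by a travelling potential is familiar from ratchets [12]. In the spiral examples of [1, 5], trajectories fail to converge while the objective decreases. The cycling examples of [7] are non-smooth.

## 2 Background and preliminary results

We begin with standard estimates. They are versions of Lemmas 2.1, 2.3 and 2.5 of [14] that involve no condition number. We allow $T=0$, with $f_0=f$.

**Lemma 2.1.** *Let $f$ be $L$-smooth, and let $\Sigma,T$ be symmetric.*

*(a) $f_\Sigma$ is $L$-smooth, and $\|\nabla f_\Sigma-\nabla f_T\|\le L\sqrt{d/2}\,\|\Sigma-T\|$.*

*(b) $|f_\Sigma-f_T|\le\frac{Ld}4\|\Sigma^2-T^2\|$.*

*(c) If $f\in\mathrm{Lip}(r)$ with $2\le r\le3$, then $\|\nabla f_\Sigma-\nabla f\|\le C_f\|\Sigma\|^{r-1}$.*

We use two published results without proof.

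**Lemma 2.2.** *(a) (Whitney extension [15, Ch. VI, Thm. 4].) Let $F\subset\mathbb R^d$ be closed, and let $\psi:F\to[-A,A]$ satisfy $|\psi(x)-\psi(y)|\le A\|x-y\|^r$. Then $\psi$ extends to some $W\in\mathrm{Lip}(r)$ whose derivatives of orders $1,\dots,\lceil r\rceil-1$ vanish on $F$. The function, these derivatives and the Hölder constant are bounded on $\mathbb R^d$ by $C_{d,r}A$.*

*(b) (Sard–Bates [2].) If $f\in C^1(\mathbb R^d)$ is locally $C^{d-1,1}$, its critical values have measure zero.*

In part (a), Taylor's theorem gives
$$\|\nabla W(x)\|\le CA\operatorname{dist}(x,F)^{r-1}.\tag{2}$$

The next lemma makes part (b) quantitative in the plane. Theorem 3.1 implies that its rate is optimal.

**Lemma 2.3.** *Let $f:\mathbb R^2\to\mathbb R$ be 1-smooth, and let $Q$ be a square of side $a\ge2\sigma>0$. Then, with an absolute constant $C$,*
$$\big|\{f(x):x\in Q,\ \|\nabla f(x)\|\le\sigma\}\big|\le\frac{Ca^2}{\log^2(a/\sigma)}.$$

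Finally, we bend the screw along a curve. Let $I$ be a closed interval, possibly unbounded, and let $\Gamma:I\to\mathbb R^d$ have a locally Lipschitz derivative. Write $\ell=\|\Gamma'\|$ and $\tau=\Gamma'/\ell$. We call $\Gamma$ a *$\delta$-track* if $0<\ell\le1$ and
$$\|\Gamma''\|\le\delta\ell\ \text{ a.e.},\qquad\|\Gamma(p)-\Gamma(q)\|\ge\tfrac12\ell(p)\min\{|p-q|,1/\delta\}\quad(p,q\in I).\tag{3}$$
Given a radius $y_*$, we say that $x$ *has phase $p$* and *offset $y$* if
$$x=\Gamma(p)+\ell(p)y,\qquad y\perp\tau(p),\qquad\|y\|\le y_*.$$

**Lemma 2.4.** *Fix $d\ge2$, $r\ge2$ and $\kappa>1$. There are $\mu,y_*\in(0,\frac12]$ and $\delta\in(0,\frac1{10}]$ such that every $\delta$-track admits a function $g\in\mathrm{Lip}(r)$ with the following properties. Here $[p-1/\delta,p+1/\delta]\subset I$ and $\ell=\ell(p)$.*

*(a) $g$, $\nabla g$ and the Lipschitz constant of $\nabla g$ are bounded by $C$. If $I$ is compact, then $g\in C^\infty$. At points with phase $p$ we have $|g|\le C\ell^r$ and $\|\nabla g\|\le C\ell^{r-1}$.*

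*(b) Every point within $y_*\ell/2$ of $\Gamma(p)$ has a phase in $[p-1,p+1]$.*

*(c) Let $x$ have phase $p$, and let $x^+=x-\eta P(\nabla g_{\sigma D(\varphi)}(x)+e)$, where*
$$\Big|\frac{\sigma}{\mu\ell}-1\Big|\le\delta,\qquad\|P-I\|\le\delta,\qquad\|e\|\le\delta\ell^{r-1},\qquad 0<h:=\eta\ell^{r-2}\le\delta.$$
*Then $x^+$ has a phase $p^+$ and an offset $y^+$ with*
$$\|y^+\|\le(1-h/2)y_*,\qquad|p^+-p+h\sin(p-\varphi)|\le h/3.$$

*(d) In (c), let $0\le\varphi^+-\varphi\le h/10$. If $p-\varphi\ge-\pi/2$, then $p^+-\varphi^+\ge-\pi/2$. If $p-\varphi\le m$ with $m\in\pi/2+2\pi\mathbb Z$, then $p^+-\varphi^+\le m$.*

Part (d) says that the iterate stays in a moving well. The proofs of Lemmas 2.1, 2.3 and 2.4 are in Appendix A.

## 3 Anisotropic Gaussian smoothing gradient descent

We first measure how far AGS-GD can climb in finite time. Let $\mathcal C_d(\sigma)$ be the supremum of $f(x_T)-f(x_0)$ over all $T$, all 1-smooth $f:\mathbb R^d\to\mathbb R$, and all runs of (1) that stay in the unit ball and have $\eta_t\le1$ and $\|\Sigma_t\|\le\sigma$. For $L$-smooth functions, steps at most $1/L$ and a ball of radius $R$, the corresponding quantity is $LR^2\mathcal C_d(\sigma/R)$.

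**Theorem 3.1.** *As $\sigma\to0$,*
$$\mathcal C_1(\sigma)=O(\sigma),\qquad\mathcal C_2(\sigma)\asymp\frac1{\log^2(1/\sigma)},\qquad\mathcal C_d(\sigma)\asymp1\quad(d\ge3).$$
*For every $\kappa>1$, the lower bounds for $d\ge2$ are attained by $C^\infty$ functions depending on $\sigma$, with $\eta_t=1$ and $\Sigma_t=\frac\sigma\kappa D(\varphi_0+ct)$.*

With a constant smoothing matrix, the climb is at most $d\sigma^2/2$ by Lemma 2.1. Once the matrix rotates and $d\ge3$, no bound in terms of $L,R,d,\sigma$ tends to zero with $\sigma$. This remains true for infinitely differentiable objectives.

We next fix the objective and let the smoothing vanish. The following sufficient conditions are known in substance: (a) is the argument of [14], (b) that of [4], and (c) combines [3] and [2].

**Theorem 3.2.** *Consider AGS-GD. Let $f$ be $L$-smooth and bounded below, with $\eta_t\le1/L$, $\sum\eta_t=\infty$ and $\|\Sigma_t\|\to0$. Then $f(x_t)$ converges and $\nabla f(x_t)\to0$ under any one of these conditions:*

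*(a) $\sum_t\|\Sigma_{t+1}^2-\Sigma_t^2\|<\infty$;*

*(b) $f\in\mathrm{Lip}(r)$ with $2\le r\le3$, and $\sum_t\eta_t\|\Sigma_t\|^{2r-2}<\infty$;*

*(c) the iterates are bounded and $f\in\mathrm{Lip}(r)$ for some $r\ge d$.*

The smoothness requirement in (c) is automatic when $d\le2$. Our main example shows that all three conditions are sharp. Its schedule follows the spiral
$$\Sigma_t=\sigma_tD(\varphi_t),\qquad\sigma_t=\varphi_t^{-1/r},\qquad\varphi_*=\varphi_1\le\varphi_2\le\cdots\to\infty.\tag{4}$$

**Theorem 3.3.** *Let $2\le r<d$ and $\kappa>1$. There are a coercive, Lipschitz, 1-smooth function $f\in\mathrm{Lip}(r)$ on $\mathbb R^d$, an open ball $U$, and constants $c>0$ and $\varphi_*\ge1$ with the following property. Consider AGS-GD with $x_0\in U$, $\eta_t\le1$, and any schedule (4) satisfying*
$$\varphi_{t+1}-\varphi_t\le c\,\eta_t\sigma_t^{r-2}.\tag{5}$$
*Then*
$$\sup_t\|x_t\|<\infty,\qquad\limsup_t\|\nabla f(x_t)\|\ge c,\qquad\limsup_tf(x_t)-\liminf_tf(x_t)\ge c.\tag{6}$$
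*The same conclusion holds for the perturbed update*
$$x_t=x_{t-1}-\eta_tP_t\big(\nabla f_{\Sigma_t}(x_{t-1})+\xi_t\big)\tag{7}$$
*whenever $P_t$ is diagonal, $\|P_t-I\|\le c$ and $\|\xi_t\|\le c\sigma_t^{r-1}$.*

One function serves for every such schedule, however slow. The eigenvalues in (4) are non-increasing. If we keep them and freeze the eigenvectors, Theorem 3.2(a) gives $\nabla f(x_t)\to0$. The failure is therefore caused by the rotation.

**Corollary 3.4.** *Let $f$ be the function of Theorem 3.3, with $x_0\in U$ and $\eta_t=1$.*

*(a) For every non-negative sequence with $\sum b_t=\infty$, there is a schedule (4) with $\|\Sigma_{t+1}^2-\Sigma_t^2\|\le b_t$ for which (6) holds.*

*(b) There is a schedule (4) with $\|\Sigma_t\|\asymp t^{-1/(2r-2)}$ for which (6) holds. When $r=2$, it rotates at constant speed.*

Part (a) shows that no non-summable bound can replace Theorem 3.2(a). For $r\le3$, Theorem 3.2(b) shows that the exponent in part (b) cannot be increased. Neither statement contradicts Theorem 3.2 of [14], which bounds the smallest gradient encountered. Our iterates climb slowly through nearly critical points and then fall, infinitely often. The proofs for this section are in Appendix B.

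## 4 Anisotropic Gaussian smoothing stochastic gradient descent

Now let $f=\frac1K\sum_{k=1}^Kf_k$. AGS-SGD draws independent uniform indices $k_t$ and sets
$$x_t=x_{t-1}-\eta_tg_t,\qquad g_t=\nabla (f_{k_t})_{\Sigma_t}(x_{t-1}).$$
We make the following assumption in this section and the next.

**(S)** The function $f$ is $L$-smooth, and each $f_k$ is $C^1$ with $\|\nabla f_k\|\le G$. The steps are non-increasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. The steps and smoothing matrices are deterministic.

**Theorem 4.1.** *Consider AGS-SGD under (S), and put $\Delta=(\sum_t\eta_t^2)^{1/2}$.*

*(a) If $f\in\mathrm{Lip}(r)$ with $r\ge d$ and $\|\Sigma_t\|\to0$, then $\nabla f(x_t)\to0$ almost surely on the event that the iterates are bounded.*

*(b) Let $2\le r<d$, and let $f$ be the function of Theorem 3.3. There are an open ball $U'$ and a schedule (4) such that, for every $x_0\in U'$, (6) holds with probability at least $1-C\Delta$. Here $C$ depends only on $f$ and $G$.*

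Part (b) applies to every decomposition of $f$ allowed by (S), so bounded sampling noise with small steps does not remove the effect. The proof is in Appendix C.

## 5 Anisotropic Gaussian smoothing Adam

With $m_0=v_0=0$ and coordinatewise operations, AGS-Adam is
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2,\qquad x_t=x_{t-1}-\eta_t\frac{m_t}{\sqrt{v_t+\epsilon}}.$$
We take a constant $\beta\in[0,1)$, deterministic $\theta_t\in(0,1)$, and $\epsilon>0$.

**Theorem 5.1.** *Consider AGS-Adam under (S), and assume that*
$$\Delta:=\Big(\sum_t\eta_t^2\Big)^{1/2}+\sum_t\eta_t(1-\theta_t)<\infty.$$
*Then the statement of Theorem 4.1(a) holds. If $\epsilon\ge G^2/c$, with $c$ from Theorem 3.3, the statement of Theorem 4.1(b) holds too, with $C$ also depending on $\beta$ and $\epsilon$. The schedule in (b) satisfies*
$$\sup_x\|\nabla f_{\Sigma_{t+1}}(x)-\nabla f_{\Sigma_t}(x)\|\le C\eta_t.$$

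Adam is unchanged when $(f_k,\epsilon)$ is replaced by $(af_k,a^2\epsilon)$ with $a>0$. For any given $\epsilon>0$, a small multiple of our objective is therefore a counterexample. When $\Delta$ is small, it meets every hypothesis of Theorem 5.1 of [14] except summability of the switching costs, and it violates the conclusion. That hypothesis cannot be removed for $d\ge3$, even for coercive objectives. Under our assumptions it is unnecessary for bounded runs when $d\le2$. The proof is in Appendix C.

## 6 Conclusion

The switching cost in the analysis of anisotropic smoothing reflects a real effect. Turning the eigenvectors can carry the iterates uphill, and from dimension three on, shrinking the smoothing need not reduce the height gained. In the plane the worst-case height tends to zero, but only like $1/\log^2(1/\sigma)$.

Our objectives are built for the spiral of matrices that they defeat. We make no claim about typical objectives, Monte Carlo gradients, or schedules produced by covariance matrix adaptation. We also leave open the optimal decay exponent for $3<r<d$ and the analogue of Lemma 2.3 for $r=d\ge3$.

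## Appendix A. Proofs of Background Results

**Proof of Lemma 2.1.** Part (a) follows from $\nabla f_\Sigma(x)=\mathbb E\nabla f(x+\Sigma u)$ and $\mathbb E\|u\|\le\sqrt{d/2}$.

For (b), let $\Sigma_s^2=(1-s)\Sigma^2+sT^2$. For invertible matrices, the heat equation gives $\frac{d}{ds}f_{\Sigma_s}=\frac14\operatorname{tr}\big((T^2-\Sigma^2)\nabla^2f_{\Sigma_s}\big)$. Integrate in $s$. Singular matrices follow by continuity.

For (c), the case $r=2$ is (a). For $r>2$, expand $\nabla f$ to first order at $x$ and use $\mathbb Eu=0$. ∎

**Proof of Lemma 2.3.** Replacing $f$ by $f(\sigma\,\cdot)/\sigma^2$, we may take $\sigma=1$. Let $Z=\{\|\nabla f\|\le1\}$, which we may assume non-empty, and let $\rho(x)=\operatorname{dist}(x,Z)$. Then $\|\nabla f\|\le1+\rho$.

Let $M_j$ be the supremum of $|f(Z\cap Q)|/|Q|$ over closed squares $Q$ of side $2^j$. This sequence is non-increasing by subadditivity, and $M_0\le3$. It suffices to prove $M_j\le C/j^2$.

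Fix $j\ge0$ with $M:=M_j>0$. Put $a_0=2^j$ and $k=\lceil\log_2(100/M)\rceil$, and note that $k\sqrt M\le12$. Tile a square $Q$ of side $2^{j+2k}$ by cells of side $a_0$. Let $O$ be the union of the cells that miss $Z$, and let $\omega=|O|/|Q|$. Summing over the other cells gives
$$|f(Z\cap Q)|\le(1-\omega)M|Q|.\tag{8}$$

We need a second bound for small $\omega$. For $k<i\le2k$, set $a=2^{j+i}$ and $b=\sqrt M\,a/10$. The choice of $k$ gives $a_0a\le b^2$ and $4a_0\le b$. On $Q\setminus O$ we have $\rho\le2a_0\le b/2$.

Tile $Q$ by squares $Q'$ of side $a$. Call a horizontal or vertical cross-section $S$ of $Q'$ *good* if
$$S\not\subset O\qquad\text{and}\qquad\int_{S\cap O}\rho\,1_{\{\rho\le b\}}\le b^2/4.$$
On a good section $\rho<b$. Otherwise the 1-Lipschitz function $\rho$ would pass from $b/2$ to $b$, and the integral would be at least $3b^2/8$. The oscillation of $f$ on a good section is thus at most $3a_0a+b^2/4\le4b^2$.

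Let $\beta_h$ and $\beta_v$ be the fractions of horizontal and vertical sections that are not good. Suppose that $\beta_v<1$. A good vertical section meets all good horizontal ones, so the values of $f$ on the latter lie in one interval of length $12b^2$.

A point of $Z$ whose row of cells contains a good section has a value within $a_0+a_0^2/2\le b^2/2$ of that interval. The remaining rows have area at most $\beta_h|Q'|$. Hence
$$|f(Z\cap Q')|\le13b^2+M(\beta_h+\beta_v)|Q'|,$$
and this is trivially true when $\beta_v=1$. By Markov's inequality,
$$(\beta_h+\beta_v)|Q'|\le2|O\cap Q'|+\frac{80}{\sqrt M}\int_{O\cap Q'}\frac\rho b\,1_{\{\rho\le b\}}.$$

Sum over $Q'$ and average over the $k$ values of $i$. Since $b$ doubles with $i$, we have $\sum_i(\rho/b)1_{\{\rho\le b\}}\le2$ pointwise. Therefore
$$|f(Z\cap Q)|\le\Big(\frac14+2\omega+\frac{160\,\omega}{k\sqrt M}\Big)M|Q|.\tag{9}$$
If $\omega\le k\sqrt M/640$, the bracket is at most $3/4$. Otherwise we use (8). In both cases we obtain $M_{j+2k}\le M(1-k\sqrt M/640)$, so
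$$M_{j+2k}^{-1/2}\ge M_j^{-1/2}+k/1280.$$

Iterate from $j_0=0$ with $j_{n+1}=j_n+2k_n$, stopping if some $M_{j_n}$ vanishes. Then $j_n\le2560M_{j_n}^{-1/2}$. For $j_n\le j<j_{n+1}$, it follows that
$$j\le j_n+2k_n\le2584M_{j_n}^{-1/2}\le2584M_j^{-1/2}.\qquad∎$$

**Proof of Lemma 2.4.**

*Step 1: a straight screw.* Fix an even $\chi\in C_c^\infty(\mathbb R^d)$ that equals $1$ near $0$ and is supported in the ball of radius $1/2$. Let $z=e_1-ie_2$. All products below are bilinear. For a unit vector $\tau$ and $0<\mu\le\frac12$, put
$$M=zz^\top-(z\cdot\tau)^2I,\qquad c_\tau=\frac{\mu^2}4(z\cdot\tau)^2(d+\kappa^2-1).$$
Since $z\cdot z=0$ and $(z\cdot v_\varphi)^2=e^{-i\varphi}$, we have
$$\tau^\top M\tau=0,\qquad c_\tau+\frac{\mu^2}4\operatorname{tr}\big(MD(\varphi)^2\big)=\alpha e^{-i\varphi},\qquad\alpha:=\frac{\mu^2(\kappa^2-1)}4.$$
Write $\xi=s\tau+y$ with $y\perp\tau$. For a constant $A\ge1$, define
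$$V(\xi)=\tfrac12\chi(y)\|y\|^2,\qquad Y(\xi)=\chi(y)e^{is}\big(c_\tau-i\tau^\top My+\tfrac12y^\top My\big),$$
$$S_{\tau,p}=AV-\alpha^{-1}\operatorname{Re}(e^{ip}Y).$$

The quadratic Taylor term of $Y$ at $0$ is $\frac12\xi^\top M\xi-\frac12c_\tau s^2$, and its third derivatives are uniformly bounded. Thus $Y_{\mu D(\varphi)}(0)=\alpha e^{-i\varphi}+O(\mu^3)$. We also have $\partial_\tau Y=iY$, and smoothing preserves this identity.

The function $V_{\mu D(\varphi)}$ is even and constant along $\tau$. Its Hessian at $y$ is $I-\tau\tau^\top+O(\mu+\|y\|)$.

Choose first $\mu$ and then $y_*$ so small that, for $y\perp\tau$ with $\|y\|\le y_*$,
$$|\alpha^{-1}Y_{\mu D(\varphi)}(y)-e^{-i\varphi}|\le\tfrac1{10},\qquad\|\nabla V_{\mu D(\varphi)}(y)-y\|\le\tfrac{y_*}{20}.$$
Then choose $A$ so large that $\alpha^{-1}\sup\|\nabla Y\|\le Ay_*/20$. For all $\tau,p,\varphi$, the vector $F_0=\nabla(S_{\tau,p})_{\mu D(\varphi)}(y)$ now satisfies
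$$\|F_0-Ay\|\le Ay_*/10,\qquad|\tau\cdot F_0-\sin(p-\varphi)|\le1/10.\tag{10}$$

*Step 2: bending the screw.* Fix $\zeta\in C_c^\infty(-\frac12,\frac12)$ with integral $1$. Let $\Phi(\xi,p,\tau)=\zeta(\tau\cdot\xi)S_{\tau,p}(\xi)$, which is supported in $\|\xi\|\le1$. Since $S_{\tau,p+s}(\xi-s\tau)=S_{\tau,p}(\xi)$,
$$\int_{\mathbb R}\Phi(\xi-s\tau,p+s,\tau)\,ds=S_{\tau,p}(\xi).\tag{11}$$
Define
$$g=\int_Ig^q\,dq,\qquad g^q(x)=\ell(q)^r\,\Phi\Big(\frac{x-\Gamma(q)}{\ell(q)},q,\tau(q)\Big).$$

By (3), if the supports of $g^q$ and $g^{q'}$ meet, then $|q-q'|\le4$. We have $\|\nabla^jg^q\|\le C_j\ell(q)^{r-j}$. Hence $\nabla g^q$ is uniformly Lipschitz, and $\nabla^kg^q$ is uniformly $(r-k)$-Hölder for $k=\lceil r\rceil-1$.

At any pair of points, only a set of $q$ of measure at most $8$ contributes. The same bounds, up to a constant, therefore hold for the integral over any compact subinterval of $I$, and that integral is $C^\infty$. They pass to $g$ by the Arzelà–Ascoli theorem.

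Let $x\in\operatorname{supp}g^q$. If $|p-q|\le4$, then (3) gives $\ell(q)\le2\ell(p)$. Otherwise it gives $\ell(q)\le\|x-\Gamma(p)\|$. The rescaled function $\tilde g(\xi)=\ell^{-r}g(\Gamma(p)+\ell\xi)$ therefore satisfies
$$|\tilde g(\xi)|\le C(1+\|\xi\|)^r,\qquad\|\nabla\tilde g(\xi)\|\le C(1+\|\xi\|)^{r-1}.\tag{12}$$
This proves (a).

For $\|\xi\|\le R$ and small $\delta$, (3) shows that only $|q-p|\le2(R+1)$ contributes to $\tilde g(\xi)$. Grönwall's inequality gives
$$\|\Gamma'(p+s)-\Gamma'(p)\|\le(e^{\delta|s|}-1)\ell.\tag{13}$$
By (11) and (13), $\nabla\tilde g-\nabla S_{\tau(p),p}\to0$ on bounded sets as $\delta\to0$, uniformly over tracks and phases. The bound (12) controls the Gaussian tails.

Thus, under the hypotheses of (c), the vector $F=\ell^{1-r}P(\nabla g_{\sigma D(\varphi)}(x)+e)$ satisfies $F-F_0\to0$ uniformly as $\delta\to0$. Here $F_0$ is evaluated at $\tau=\tau(p)$ and at the offset $y$ of $x$. For small $\delta$, (10) yields
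$$\|F-Ay\|\le Ay_*/4,\qquad|\tau\cdot F-\sin(p-\varphi)|\le1/4.\tag{14}$$

*Step 3: one iteration.* Let $x'=\Gamma(p)+\ell\xi$ with $\|\xi\|\le1$. For $|s|\le2$, (13) gives
$$\frac{x'-\Gamma(p+s)}{\ell(p+s)}=\xi-s\tau+O(\delta|s|),\qquad\tau(p+s)=\tau+O(\delta|s|).$$
The inner product of these vectors is $\xi\cdot\tau-s+O(\delta|s|)$, so it vanishes for some $|s|\le2|\xi\cdot\tau|$. For this $s$ we have $x'=\Gamma(p+s)+\ell(p+s)y'$, where $y'\perp\tau(p+s)$ and
$$|s-\xi\cdot\tau|\le C\delta|\xi\cdot\tau|,\qquad\|y'\|\le\|\xi\|+C\delta|\xi\cdot\tau|.$$
This proves (b).

For (c), take $\xi=y-hF$. If $\delta A\le1$, then (14) gives $\|\xi\|\le(1-\frac34hA)y_*$ and $|\xi\cdot\tau|\le\frac54h$. Both claims follow for small $\delta$.

For (d), the difference $p-\varphi$ changes by $-h\sin(p-\varphi)$ plus a term of size at most $h/3+h/10$. The total change is smaller than $1/2$. Within $1/2$ of $m$ the sine exceeds $0.8$, so the change is negative. Within $1/2$ of $-\pi/2$ the sine is below $-0.8$, so the change is positive. ∎

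## Appendix B. Proofs for AGS-GD

We first describe the curves. Let $a_0=1$ and $0<a_{k+1}<a_k/3$, and put $b_k=(a_k-3a_{k+1})/2$. Start from $E_0=[0,1]$. Obtain $E_{k+1}$ by replacing each interval of $E_k$ by three intervals of length $a_{k+1}$, separated by two gaps of length $b_k$. The components of $E_k^d$ are the *level-$k$ cubes*. Each has $N=3^d$ children.

Each cube receives an entry corner and an opposite exit corner. For the unit cube these are $0$ and $\mathbf1$. Index its children by $i\in\{0,1,2\}^d$ and order them in the usual back-and-forth order from $(0,\dots,0)$ to $(2,\dots,2)$. In child $i$, coordinate $j$ increases from entry to exit exactly when $\sum_{l\ne j}i_l$ is even.

The exit of each child then faces the entry of the next across a gap. Join them by an axis-parallel segment, called a *link*. The first entry and the last exit are those of the parent. Repeat this inside every child, reflecting coordinates as needed.

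The level-$n$ cubes now form a chain. Let $F_n$ be the union of the links between them, so that $F_n\subset F_{n+1}$. Set $\psi=jN^{-n}$ on the link following the $j$th cube. This definition is consistent as $n$ varies.

**Lemma B.1.** *If $x,y\in F_n$ lie on different links, then for some $k\le n$ we have $\|x-y\|\ge b_k$ and $|\psi(x)-\psi(y)|\le N^{-k}$.*

*Proof.* Along a link, one coordinate spans a gap of $E_n$ and the others lie in $E_n$. Suppose that $x_j$ is in an open gap. If $y_j$ is outside that gap, slide $x$ to the end nearer to $y$. Otherwise both links span this gap, and we slide both points to its left end. Treat $y$ in the same way. These moves preserve $\psi$ and do not increase the distance.

We may thus assume that $x$ and $y$ are distinct corners of level-$n$ cubes. Let $k\le n$ be the last level at which one cube contains both. Their values differ by at most $N^{-k}$. They lie in different children of that cube, so they are at least $b_k$ apart. ∎

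For $0\le w<\frac12\min_{k<n}b_k$, define a polygon $\mathcal P_n(w)$ from $-w\mathbf1$ to $(1+w)\mathbf1$ as follows. Extend each interval of $E_n$ by $w$ at both ends. Cross each enlarged cube from entry to exit along $d$ of its edges, and then go straight to the next entry.

This polygon is axis-parallel. It is also simple, because the enlarged cubes are disjoint and each joining segment is determined by any of its interior points, all of which lie outside the cubes. For $n\ge1$, every point of the polygon is within $C(a_n+w)$ of $F_n$.

**Lemma B.2.** *Let a simple axis-parallel polygon have maximal edges $I_1,I_2,\dots$. Let $\rho_i/4\le\rho_{i+1}\le\rho_i$. Suppose that $I_i$ has length at least $\rho_i$, and distance at least $\rho_i$ from each non-adjacent edge. Round the corner after $I_i$ by a quarter circle of radius $\rho_{i+1}/100$.*

*On the part coming from $I_i$, the resulting unit-speed curve $\gamma$ satisfies*
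$$\|\gamma''(s)\|\le C/\rho_i,\qquad\|\gamma(s)-\gamma(s')\|\ge\min\{|s-s'|/\sqrt2,\ \rho_i/8\}\quad\text{for all }s'.$$

*Proof.* Assign each half of a quarter circle to the edge that it touches. The curvature bound is immediate. Points assigned to non-adjacent edges $I_i,I_j$ are at least $0.98\max\{\rho_i,\rho_j\}$ apart.

Now suppose that the edges are equal or adjacent. If the arc between the points meets at most one quarter circle, its tangent stays within $\pi/4$ of a fixed direction. The chord is then at least $|s-s'|/\sqrt2$. Otherwise the arc contains the whole straight part of an edge $I_l$ with $|l-i|\le1$. The coordinates along that edge then differ by at least $\rho_l/2\ge\rho_i/8$. ∎

We will check the distance hypothesis using the fact that disjoint axis-parallel segments have disjoint projections on some coordinate axis.

We also use a descent inequality. Let $f$ be $L$-smooth, $0\prec P\preceq I$ and $\eta\le1/L$. For $x^+=x-\eta P(\nabla f(x)+e)$, the usual quadratic upper bound gives
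$$f(x^+)\le f(x)-\tfrac\eta2\nabla f(x)^\top P\nabla f(x)+\tfrac\eta2e^\top Pe.\tag{15}$$

**Proof of Theorem 3.1.**

*Upper bounds.* Put $\sigma'=\sqrt{d/2}\,\sigma$. By Lemma 2.1(a) and (15), a step that increases $f$ starts where $\|\nabla f\|\le\sigma'$. It has length at most $2\sigma'$, so $\|\nabla f\|\le3\sigma'$ along the whole step. Every value crossed upward is therefore a value of $f$ on
$$\{\|x\|\le1,\ \|\nabla f(x)\|\le3\sigma'\}.$$
For $d=1$ these values have measure at most $6\sigma'$. For $d=2$ we apply Lemma 2.3. For any $d$, if this set is non-empty, the oscillation of $f$ on the unit ball is $O(1)$.

*Lower bounds.* We apply Lemma 2.4 with $r=2$ and constant speed $\ell=\sigma/\mu$. The level $n$ will be chosen shortly.

For $d\ge3$, take $a_k=4^{-k}$ and $H=1$. Then $N^{-k}\le64b_k^2$.

For $d=2$, take $H=n^{-2}$ and
$$b_k=t_ka_k,\qquad a_{k+1}=\frac{1-2t_k}3a_k,\qquad t_k=\frac18\max\{1/n,\,2^{k-n}\}\quad(0\le k\le n).$$
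Since $\sum_kt_k=O(1)$, we have $a_k\asymp3^{-k}$. Hence $HN^{-k}\le Cb_k^2$.

In both cases $b_k\ge ca_n$ for all $k<n$. Lemmas B.1 and 2.2(a) extend $H\psi$ from $F_n$ to a function $W$ whose gradient is $C$-Lipschitz and vanishes on $F_n$. Mollify $W$ at scale $\ell$. It becomes $C^\infty$, its values on $F_n$ change by $O(\ell^2)$, and
$$\|\nabla W\|\le C\big(\operatorname{dist}(\cdot,F_n)+\ell\big).$$

Distinct vertex coordinates of $\mathcal P_n(0)$ differ by at least $ca_n$. Thus Lemma B.2 applies with $\rho_i=ca_n$. Choose $n\asymp\log(1/\sigma)$ so that $a_n/\ell$ lies between two sufficiently large constants. The rounded polygon, traversed at speed $\ell$, is then a $\delta$-track. Let $g$ be its function from Lemma 2.4.

At every point that has a phase, $\|\nabla W_{\sigma D(\varphi)}\|\le C\ell$. Set $f=g+\nu W$, where the constant $\nu>0$ satisfies $\nu C\le\delta$. Choose a constant $L\ge1/\delta$ for which $f$ is $L$-smooth.

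Start at $\Gamma(p_0)$, where $p_0$ is $1/\delta+2$ beyond the left end of $I$. Use
$$\eta_t=1/L,\qquad\Sigma_t=\sigma D(\varphi_t),\qquad\varphi_t=p_0+\frac{t-1}{10L}.$$
By Lemma 2.4(c) and (d), $x_{t-1}$ has a phase within $\pi/2$ of $\varphi_t$. Stop when $\varphi_t$ first comes within $1/\delta+3$ of the right end of $I$.

The first and last iterates are within $O(\ell)$ of the first and last links. So $f$ has increased by
$$\nu H(1-2N^{-n})-O(\ell^2)\ge cH.$$
The run stays in the ball of radius $R=2\sqrt d$. Replace $f$ by $f(R\,\cdot)/(LR^2)$. This gives a 1-smooth function and a run in the unit ball with unit steps and matrices of norm $\kappa\sigma/R$. Renaming this norm $\sigma$ finishes the proof. ∎

**Proof of Theorem 3.2.** For later use, consider more generally
$$x_t=x_{t-1}-\eta_tP_t(\nabla f(x_{t-1})+e_t),\qquad e_t\to0,\qquad c_0I\preceq P_t\preceq I,\tag{16}$$
with $c_0>0$. By Lemma 2.1(a), AGS-GD has this form.

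We first show that convergence of $f(x_t)$ implies $\nabla f(x_t)\to0$. Fix $a>0$. By (15), every sufficiently late step that starts with $\|\nabla f\|\ge a$ lowers $f$ by at least
$$\tfrac14c_0\eta_t\|\nabla f(x_{t-1})\|^2\ge\tfrac18c_0a\|x_t-x_{t-1}\|.$$
Since $\sum\eta_t=\infty$, the gradient norm falls below $a$ infinitely often. Each late passage from at least $2a$ to below $a$ covers a distance of at least $a/L$, so it lowers $f$ by at least $c_0a^2/(8L)$. There can be only finitely many such passages.

It remains to prove that $f(x_t)$ converges. Under (a), descent for $f_{\Sigma_t}$ and Lemma 2.1(b) give
$$f_{\Sigma_{t+1}}(x_t)\le f_{\Sigma_t}(x_{t-1})+\tfrac{Ld}4\|\Sigma_{t+1}^2-\Sigma_t^2\|.$$
A sequence that is bounded below and has summable increases converges. Moreover $f_{\Sigma_t}\to f$ uniformly.

Under (b), the increases of $f(x_t)$ are summable by (15) and Lemma 2.1(c).

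Under (c), we use only (16). Suppose that $\liminf f(x_t)<v<\limsup f(x_t)$. Then $v$ is crossed upward infinitely often. By (15), along these steps $\nabla f(x_{t-1})\to0$ and $f(x_{t-1})\to v$. Since the iterates are bounded, $v$ is a critical value. An interval of critical values contradicts Lemma 2.2(b). ∎

**Proof of Theorem 3.3.**

*Step 1: a ramp and a chute.* Choose $r'\in(r,d)$ so close to $d$ that $\lambda=3^{-d/r'}\ge\frac14$. Take $a_k=\lambda^k$, so that $b_k=b_0\lambda^k$ and $N^{-k}=\lambda^{kr'}$. By Lemma B.1,
$$|\psi(x)-\psi(y)|\le C\|x-y\|^{r'}\tag{17}$$
on $\bigcup_nF_n$. The function extends to the closure of this union, with $\psi(0)=0$ and $\psi(\mathbf1)=1$.

For $w,w'\in[0,\frac16]$, define a simple return path $\mathcal R(w,w')$ from $(1+w)\mathbf1$ to $-w'\mathbf1$. It changes one coordinate at a time, in this order:

1. coordinate $1$ to $4+w$;
2. coordinates $2,\dots,d$ to $-1-w$;
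3. coordinate $1$ to $-1-w$;
4. coordinates $2,\dots,d$ to $-w'$;
5. coordinate $1$ to $-w'$.

The *chute* is the part of the first edge of $\mathcal R(0,0)$ whose first coordinate is in $(2,3)$. Let $F$ consist of the closure of $\bigcup_nF_n$ and of $\mathcal R(0,0)$ without the chute. On the return path, put $\psi=1$ before the chute and $\psi=0$ after it.

Then (17) holds on $F$. Indeed, points on the first and last edges have $\mathbf1$ and $0$, respectively, as their nearest points in the unit cube. This handles pairs consisting of a point of the cube and a point before the chute or on the last edge. All other new pairs with different values are at least $1$ apart.

Extend $\psi$ to $W\in\mathrm{Lip}(r')$ by Lemma 2.2(a). Let $\vartheta$ be smooth and non-increasing, with $|\vartheta'|\le2$. Require that $\vartheta=1$ on $(-\infty,2]$, that $\vartheta=0$ on $[3,\infty)$, and that $\vartheta'=-1$ on $[2.3,2.7]$.

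Consider the part of the first edge with first coordinate in $[1.8,3.2]$. Using a cutoff supported within $1/4$ of this part, make $W(x)=\vartheta(x\cdot e_1)$ within $1/8$ of it. On $F$, the two functions being joined have the same values and vanishing derivatives wherever the cutoff is supported. Thus (2) still gives
$$\|\nabla W(x)\|\le C\operatorname{dist}(x,F)^{r'-1}.\tag{18}$$

*Step 2: an infinite track.* Put $w_n=b_n/3$. For $n\ge1$, *round $n$* is $\mathcal P_n(w_n)$ followed by $\mathcal R(w_n,w_{n+1})$. Concatenate the rounds.

The resulting polygon is simple. Since $d\ge3$, any two axis-parallel segments have a coordinate that is constant on both, and they can meet only if these constants agree. Let
$$X_n=\Big\{a\in\mathbb R:\operatorname{dist}\Big(a,\ \{-1,4\}\cup\bigcap_kE_k\Big)=w_n\Big\}.$$
The vertex coordinates of $\mathcal P_n(w_n)$ lie in $X_n$, so these polygons are mutually disjoint. Different return paths also use disjoint sets of coordinates.

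A return path can meet some $\mathcal P_m(w_m)$ only on its first or last edge. For the $n$th return path, the constant coordinates of these edges lie in $X_n$ and $X_{n+1}$, respectively. They therefore meet only $\mathcal P_n(w_n)$ and $\mathcal P_{n+1}(w_{n+1})$, and only at the intended endpoints.

Distinct points of $X_n$ are at least $w_n$ apart, because every gap of length at least $2w_n$ has length at least $3w_n$. Points of $X_n$ and $X_m$ are at least $|w_n-w_m|$ apart. Lemma B.2 thus applies with $\rho_i=w_{n+2}$ for edges starting in round $n$.

Let $\gamma:[1,\infty)\to\mathbb R^d$ be the rounded curve. Round $n$ has length of order $(N\lambda)^n=\lambda^{-n(r'-1)}$. Hence its arclength parameter satisfies $s\asymp\lambda^{-n(r'-1)}$. Set
$$\Gamma(p)=\gamma(s(p)),\qquad s(p)=\frac{r\,p^{1-1/r}}{(r-1)\mu}.$$
Then $\ell(p)=p^{-1/r}/\mu$, and on round $n$,
$$\ell^{r-1}\asymp1/s\asymp\lambda^{n(r'-1)}.\tag{19}$$Since $r'>r$, we have $\ell/\lambda^n\to0$. Also $\ell'/\ell\to0$. By Lemma B.2, $\Gamma$ is a $\delta$-track on some interval $[p_*,\infty)$. Let $g$ be its function from Lemma 2.4.

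*Step 3: the objective.* Let $H$ be smooth and coercive, with bounded derivatives of each positive order, and zero within distance $1$ of $\gamma$. Put
$$f=g+\nu W+H,$$
where $\nu\in(0,\frac14]$ is a small constant. This function is coercive, Lipschitz and in $\mathrm{Lip}(r)$. It is $L$-smooth for some $L\ge1/\delta$.

We prove (6) for the update (7) under the conditions
$$\eta_t\le1/L,\qquad\varphi_{t+1}-\varphi_t\le\tfrac1{10}\eta_t\sigma_t^{r-2},\qquad\|P_t-I\|\le\delta,\qquad\|\xi_t\|\le\tfrac\delta2\sigma_t^{r-1}.$$
Dividing $f$ by $L$ then gives the theorem.

*Step 4: following the track.* Take $\varphi_*$ large, and let $U$ be the open ball of radius $y_*\ell(\varphi_*)/2$ around $\Gamma(\varphi_*)$. We show by induction that $x_{t-1}$ has a phase $p_t$ whose *lead* $q_t=p_t-\varphi_t$ satisfies
$$-\pi/2\le q_t\le C_0\varphi_t^{1/r},\tag{20}$$
with $C_0$ independent of $\varphi_*$. Lemma 2.4(b) gives $|q_1|\le1$.

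Assume (20) up to time $t$. For large $\varphi_*$, the ratio $\sigma_t/(\mu\ell(p_t))=(p_t/\varphi_t)^{1/r}$ is within $\delta$ of $1$, and $p_t\le2\varphi_t$. In particular $\sigma_t\le\ell:=\ell(p_t)$. Hence $\varphi_{t+1}-\varphi_t\le h/10$, where $h=\eta_t\ell^{r-2}$. The smoothed gradient of $H$ at $x_{t-1}$ is $O(e^{-c/\sigma_t^2})$.

Call the step *sliding* if $\Gamma(p_t)$ lies on the first edge of a return path, with first coordinate in $[1.9,3.1]$.

If the step is not sliding, then $x_{t-1}$ is within $C\lambda^n$ of $F$, where $n$ is the current round. By (18) and (19),
$$\|\nabla W_{\Sigma_t}(x_{t-1})\|\le C\lambda^{n(r'-1)}\le C\ell^{r-1}.$$
For small $\nu$, the terms $\nu\nabla W_{\Sigma_t}$, $\nabla H_{\Sigma_t}$ and $\xi_t$ together form an admissible error $e$. Lemma 2.4(c) and (d) apply.

If the step is sliding, then $W=\vartheta(x\cdot e_1)$ on a ball of fixed radius around $x_{t-1}$. Thus
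$$\nabla W_{\Sigma_t}(x_{t-1})=-a\,e_1+O(e^{-c/\sigma_t^2}),\qquad0\le a\le2.$$
Since $P_t$ is diagonal, the update is a step covered by Lemma 2.4 followed by a translation by $b\,e_1$, where $0\le b\le\eta_t\le\frac1{10}$.

This translation follows a straight part of the track, so it can only increase the phase. As $\ell$ is proportional to $s^{-1/(r-1)}$, it multiplies the offset by at most
$$1+Cb/s\le1+Ch\ell\le1+h/2.$$
The new offset therefore has norm at most $y_*$. In both cases $q_{t+1}\ge-\pi/2$.

For the upper bound, let $J_n$ be the interval of phases on the first edge of the $n$th return path with first coordinate in $[1.8,3.3]$. Each sliding step starts and ends in one $J_n$. Let $\bar q_t$ be the least element of $\pi/2+2\pi\mathbb Z$ that is at least $\max_{i\le t}q_i$. By Lemma 2.4(d), only sliding steps can raise $\bar q_t$.

Suppose that the first sliding step in $J_n$ occurs at time $i$. Every sliding step in $J_n$ then ends with lead at most $\max J_n-\varphi_i\le q_i+|J_n|$. So these steps raise $\bar q$ by at most $|J_n|+2\pi$ in total.

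We have $|J_n|\le C(\min J_n)^{1/r}$, and $\min J_n$ is comparable to an increasing geometric sequence. Hence
$$q_{t+1}\le\frac\pi2+\sum_{n:\ \min J_n\le2\varphi_t}\big(|J_n|+2\pi\big)\le C_0\varphi_t^{1/r}.$$
This completes the induction.

*Step 5: non-convergence.* The iterates stay near the bounded curve $\gamma$. By (20), $s(p_t)\to\infty$, and each increment of $s(p_t)$ is smaller than $1/5$. In every late round, the iterates therefore visit the three parts of the first return edge with first coordinate in $[1.8,2]$, $[2.3,2.7]$ and $[3,3.2]$.

On these parts we have $W=1$, $\nabla W=-e_1$ and $W=0$, respectively. Along the run $H=0$, while $g\to0$ and $\nabla g\to0$ by Lemma 2.4(a). This proves (6) with constant $\nu$. ∎

**Proof of Corollary 3.4.** The map $\varphi\mapsto\varphi^{-2/r}D(\varphi)^2$ is Lipschitz on $[1,\infty)$. For (a), take $\varphi_{t+1}-\varphi_t=c'\min\{b_t,\sigma_t^{r-2}\}$ with $c'$ small. If $\varphi_t$ were bounded, these increments would not be summable, so $\varphi_t\to\infty$.

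For (b), take equality in (5). Then $\varphi_t\asymp t^{r/(2r-2)}$, and the increments are constant when $r=2$. ∎

## Appendix C. Proofs for AGS-SGD and AGS-Adam

**Proof of Theorems 4.1 and 5.1.** For Adam, put $\tilde\eta_t=\eta_t/\sqrt\epsilon$ and $P_t=\operatorname{diag}\sqrt{\epsilon/(v_t+\epsilon)}$. The coordinates of $v_t$ lie in $[0,G^2]$, so
$$(1+G^2/\epsilon)^{-1/2}I\preceq P_t\preceq I,\qquad\|P_t-P_{t-1}\|\le C(1-\theta_t),\qquad\|m_t\|\le G.$$
For SGD, use $\tilde\eta_t=\eta_t$, $P_t=I$, $\beta=0$ and $\theta_t=1$. Constants below may depend on $f,G,\beta,\epsilon$, but not on the schedule.

Let $\bar g_t=\nabla f_{\Sigma_t}(x_{t-1})$. Since $m_t-g_t=-\frac\beta{1-\beta}(m_t-m_{t-1})$, we can write
$$x_t=x_{t-1}-\tilde\eta_tP_{t-1}\bar g_t-w_t,$$
where
$$w_t=\tilde\eta_t(P_t-P_{t-1})m_t-\frac{\beta\tilde\eta_t}{1-\beta}P_{t-1}(m_t-m_{t-1})+\tilde\eta_tP_{t-1}(g_t-\bar g_t).$$

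Put $\Delta_t=(\sum_{s>t}\eta_s^2)^{1/2}+\sum_{s>t}\eta_s(1-\theta_s)$, so that $\Delta_0=\Delta$. The sum of the first term over $s>t$ is $O(\Delta_t)$. So is that of the second, by summation by parts and monotonicity of $\eta_t$.

The third term is a martingale difference of norm at most $2G\tilde\eta_t$. By martingale convergence and Doob's inequality, $R_t=\sum_{s>t}w_s$ exists and tends to zero almost surely, and
$$\mathbb E\sup_{s\ge t}\|R_s\|\le C\Delta_t.\tag{21}$$
The sequence $z_t=x_t-R_t$ satisfies
$$z_t=z_{t-1}-\tilde\eta_tP_{t-1}\big(\nabla f_{\Sigma_t}(z_{t-1})+\xi_t\big),\qquad\|\xi_t\|\le L\|R_{t-1}\|.\tag{22}$$
We apply our deterministic results to each sample path of $z_t$.

For (a), (22) has the form (16), and $\tilde\eta_t\le1/L$ eventually. The proof of Theorem 3.2(c) gives $\nabla f(z_t)\to0$ on bounded paths. Hence $\nabla f(x_t)\to0$ on those paths.

For (b), we have $L=1$. We may assume $\tilde\eta_1\le1$, since otherwise the claimed probability bound is vacuous for large $C$. For Adam, the condition on $\epsilon$ gives $\|P_t-I\|\le c$. Let $U'$ be concentric with $U$ and of half its radius. Let $c_1$ be the smaller of that half radius and $c/\varphi_*$.

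Choose $0=t_0<t_1<\cdots$ with $\Delta_{t_j}\le8^{-j}\Delta$. By (21) and Markov's inequality, with probability at least $1-C\Delta$,
$$\sup_{s\ge t_j}\|R_s\|\le c_12^{-j}\quad\text{for every }j.\tag{23}$$

Define the schedule by taking at each step the largest increment permitted by
$$\varphi_{t+1}-\varphi_t\le c\tilde\eta_t\sigma_t^{r-2},\qquad\varphi_t\le2^j\varphi_*\ \text{ for }t_j<t\le t_{j+1}.$$
This schedule is deterministic, and $\varphi_t\to\infty$ because $\sum\eta_t=\infty$. On the event (23) we have $z_0\in U$. For $t_j<t\le t_{j+1}$ we also have
$$\|\xi_t\|\le c_12^{-j}\le c/\varphi_t\le c\sigma_t^{r-1}.$$
Theorem 3.3 gives (6) for $z_t$. Since $x_t-z_t\to0$, it holds for $x_t$ as well.

Finally, $\varphi\mapsto\varphi^{-1/r}D(\varphi)$ is Lipschitz on $[1,\infty)$. Lemma 2.1(a) therefore gives $\sup_x\|\nabla f_{\Sigma_{t+1}}(x)-\nabla f_{\Sigma_t}(x)\|\le C\eta_t$. ∎
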